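# Non-Hermitian Tensor Programs: Free Independence for Eigenvalues under Regular Weight Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Where are the eigenvalues of a wide network's Jacobian, or of its trained weight matrices? The usual calculation treats activations and weight updates as independent of the initial weights. The Free Independence Principle of Tensor Programs justifies this for singular values. It does not do so for eigenvalues, which can be moved by perturbations that the singular value distribution cannot detect. We prove the principle for eigenvalues.

Let $n\times n$ weight matrices have independent centered entries of variance $1/n$, with bounded scaled moments and densities of polynomially bounded variation. Let any measurable procedure make $o(n)$ adaptive matrix-vector products with these matrices and their transposes. Suppose it outputs bounded real diagonal matrices, and real updates of polynomial norm and approximate rank $o(n/\log n)$. Then the eigenvalue distribution of every fixed real polynomial in all these matrices almost surely approaches the Brown measure of the free model. The budget $o(n)$ cannot be replaced by $\varepsilon n$. Within these limits, we obtain the circular law for trained weights and the eigenvalue law of recurrent Jacobians.

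## 1 Introduction

A wide neural network produces many large nonsymmetric matrices. A typical one is the Jacobian

$$J=A\,\mathrm{diag}(\phi'(h))$$

of a recurrent step, where $A$ is random and the state $h$ has been computed from $A$. Its eigenvalues describe the growth rates and frequencies of the linearized dynamics. Their distribution is usually calculated in a model where the diagonal factor is independent of $A$ [1, 7].

For singular values, this shortcut is a theorem. Yang [23] showed that the weight matrices of a Tensor Program are asymptotically free from the diagonal matrices it generates. Golikov and Yang [13] extended this Free Independence Principle to non-Gaussian weights, and recovered the semicircle and Marchenko–Pastur laws along the way. The circular law is missing from that list. These results control normalized traces, and limits of normalized traces do not determine the eigenvalues of non-normal matrices.

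Our goal is to make the following statement precise, for the weight distributions described in the abstract.

**Principle (Free Independence for Eigenvalues).** *A computation that uses $o(n)$ matrix-vector products cannot correlate bounded activations or low-rank updates with its weights finely enough to change an eigenvalue distribution.*

**Contributions.**

- We prove this principle for all real polynomials in the weights, their transposes, and the computed matrices (Theorem 3.4). No smoothness or nondegeneracy of the computation is needed, and its length may grow with the width.
- We show that the budget $o(n)$ is optimal, even for Gaussian weights (Proposition 3.5).
- We apply the theorem to Tensor Programs, to trained weights, and to recurrent Jacobians (Section 4).

## 2 The Obstacle in Words

The cyclic shift has its eigenvalues on the unit circle. Deleting one entry sends all of them to zero, although only one singular value changes. To exclude such behavior for a matrix $X$, one must show that the smallest singular values of $X-z$ are not exponentially small. The classical argument resamples one row of the weights and freezes everything else. In a network this is impossible, because resampling one row changes every activation. A bound that holds for all low-rank updates is impossible too, by Proposition 3.5.

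Our proof rests on three observations.

1. Weights with a regular density behave as if they contained a polynomially small Gaussian component. A computation sees this component only along the vectors it queries, so most of it remains as fresh noise.
2. This noise sits inside the polynomial and is repeated at every occurrence of a weight matrix. It nevertheless regularizes the determinant. This is the main technical step.
3. Singular values above a small negative power of $n$ can be controlled for all bounded diagonal matrices at once, so dependence does not affect them.

## 3 Main Result

Fix an integer $L$ and a constant $\kappa\ge1$, which may be arbitrarily large.

**Setup 3.1 (Weights).** The real $n\times n$ matrices $A=(A^1,\dots,A^L)$ have jointly independent entries. Each entry $a$ satisfies:

1. $\mathbb E a=0$, $\mathbb E a^2=1/n$, and $\mathbb E|a|^p\le\nu_pn^{-p/2}$ for all $p$, where the $\nu_p$ are constants;
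2. $a$ has a density whose total variation on $\mathbb R$ is at most $n^\kappa$.

Condition 1 is that of [13]. Condition 2 holds for Gaussian, truncated Gaussian, uniform, and Laplace initializations.

**Definition 3.2 (Procedure).** A *procedure with $k$ queries* receives a random seed independent of $A$. It also receives the matrices $\bar A^l$ obtained by rounding all weights to multiples of $n^{-\kappa}$. In each of $k$ rounds it chooses $x\in\mathbb R^n$ and receives the exact values of $A^lx$ and $A^{l\top}x$ for all $l$. Each query, and the final output, is an arbitrary Borel function of everything received so far.

A Tensor Program whose initial vectors and scalars are independent of $A$ is a procedure with $O(1)$ queries that ignores $\bar A$.

**Setup 3.3 (Coefficients).** A procedure with $o(n)$ queries outputs two tuples $D=(D^i)$ and $B=(B^i)$ of real $n\times n$ matrices, of fixed lengths. Almost surely, for all large $n$:

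1. each $D^i$ is diagonal and $\|D^i\|\le\kappa$;
2. $\|B^i\|\le n^\kappa$, and only $o(n/\log n)$ singular values of $B^i$ exceed $n^{-1/\kappa}$.

We study

$$X=\mathfrak p(A,A^\top,D,B),$$

where $\mathfrak p$ is a fixed noncommutative polynomial with real coefficients. We also allow a $q\times q$ matrix of such polynomials, provided that $\mathfrak p(0,0,D,0)$ is block upper triangular. Write $\mu_X$ for the empirical distribution of the eigenvalues of $X$.

**The Free Model.** Let $\pi_n$ be the empirical distribution of the vectors $(D^i_{\alpha\alpha})_i$ over $\alpha\in[n]$. Given a compactly supported law $\pi$, take commuting self-adjoint variables $\mathsf d$ with joint law $\pi$. Take free circular elements $\mathsf c=(\mathsf c^1,\dots,\mathsf c^L)$ of variance one, free from $\mathsf d$. Put $\mathsf x=\mathfrak p(\mathsf c,\mathsf c^*,\mathsf d,0)$, and let $\tau$ be the normalized trace. The *Brown measure* $\mathrm{Br}(\mathfrak p,\pi)$ is the probability measure on $\mathbb C$ defined by

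$$\int\log|\lambda-z|\,\mathrm{Br}(\mathfrak p,\pi)(d\lambda)=\tau(\log|\mathsf x-z|).$$

Let $d_{\rm BL}$ be the bounded Lipschitz metric.

**Theorem 3.4 (Non-Hermitian Master Theorem).** *Consider Setups 3.1 and 3.3. Then*

$$d_{\rm BL}\big(\mu_X,\mathrm{Br}(\mathfrak p,\pi_n)\big)\xrightarrow{\rm a.s.}0.$$

*If moreover $\pi_n\to\pi$ weakly almost surely, then $\mu_X\to\mathrm{Br}(\mathfrak p,\pi)$ weakly almost surely.*

**Proposition 3.5 (The budget is optimal).** *Let $A$ have iid $\mathcal N(0,1/n)$ entries and fix $\varepsilon\in(0,1]$. Let $D$ be the projection onto the first $\lceil\varepsilon n\rceil$ coordinates. Some procedure with $\lceil\varepsilon n\rceil$ queries outputs a real $B$, satisfying condition 2 of Setup 3.3, for which the conclusion of Theorem 3.4 fails for $X=DAD+B$.*

The proof of Proposition 3.5 is in Appendix D.

## 4 Applications

**Corollary 4.1 (Tensor Programs).** *Consider a program in Setup 3.6 of [13]. Assume that its weights satisfy Setup 3.1, and that its initial vectors and scalars are independent of the weights. Let $D^i=\mathrm{diag}\,\psi^i(g^1,\dots,g^M)$ with $\psi^i$ bounded and continuous. Let each $B^i$ have the form $xy^\top/n$ for vectors $x,y$ of the program. Then $\mu_X\to\mathrm{Br}(\mathfrak p,\pi)$ almost surely, where $\pi$ does not depend on the weight distributions.*

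*Proof.* Theorem 3.7 of [13] states that coordinate averages of polynomially smooth functions of the program's vectors converge almost surely to their Gaussian-weight limits. Hence $\pi_n$ has a universal limit and $\|B^i\|=O(1)$. Apply Theorem 3.4. □

Next, consider a training algorithm that accesses the initial $n\times n$ weights only through matrix-vector products, such as SGD or Adam without weight decay. Assume that the data and the other initial parameters are independent of these weights. Since $(A+\Delta A)x=Ax+\Delta A\,x$, the total update $\Delta A$ is the output of a procedure.

**Corollary 4.2 (Circular law for trained weights).** *Consider Setup 3.1 and a training run with $o(n)$ matrix-vector products. Suppose that almost surely, for large $n$, one of the following holds:*

1. *$\operatorname{rank}\Delta A^l=o(n/\log n)$ and $\|\Delta A^l\|\le n^\kappa$;*
2. *$\|\Delta A^l\|_F\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$.*

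*Then $\mu_{A^l+\Delta A^l}$ converges almost surely to the uniform law on the unit disc.*

*Proof.* In the second case, at most $n^{1-\varepsilon}$ singular values exceed $n^{-\varepsilon/2}$. In both cases, apply Theorem 3.4 to $X=A^l+B$. □

The rank bound in case 1 is automatic for SGD with $o(n/\log n)$ products, since each forward product adds one rank-one term to a gradient. Case 2 covers full-rank updates, such as $O(n^{1/2-2\varepsilon})$ Adam steps of entrywise size $O(1/n)$.

**Corollary 4.3 (Recurrent Jacobians).** *Let $A$ satisfy Setup 3.1, let $\phi'$ be bounded, and put $J=A\,\mathrm{diag}(\phi'(h))$. Let $h$ be one of the following:*

1. *the state at time $T=o(n)$ of $h^{t+1}=A\phi(h^t)+u^t$, where $h^0$ and the inputs $u^t$ are independent of $A$;*
2. *the state at time $T=O(\log n)$ of the dynamics $\dot h=-h+A\phi(h)$ of [21], started at $g$;*
3. *the equilibrium $h=A\phi(h)+g$, when $\sup|\phi'|<1/2$.*

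*In cases 2 and 3, assume that $g\sim\mathcal N(0,I)$ is independent of $A$ and that $\phi,\phi',\phi''$ are bounded and continuous.*

*Then $d_{\rm BL}(\mu_J,\rho_n)\to0$ almost surely. Here $\rho_n$ is the rotation-invariant law on the disc of radius $R=\|\phi'(h)\|/\sqrt n$ whose mass $F\in(0,1)$ inside radius $r\in(0,R)$ solves*

$$\frac1n\sum_{\alpha=1}^n\frac{\phi'(h_\alpha)^2}{r^2+(1-F)\phi'(h_\alpha)^2}=1.$$

*Proof.* The equation is the Haagerup–Larsen formula [16] for the Brown measure of $\mathsf c\mathsf d$. Case 1 uses $T$ queries, so Theorem 3.4 applies.

In the other cases, write $h=\Phi_A(g)$, and work on the event that $\|A\|$ is at most slightly larger than 2 (see Eq. (1) below). Grönwall's inequality in case 2, and contraction in case 3, show that $\Phi_A^{-1}\circ\Phi_{\bar A}$ is within $n^{C-\kappa}$ of the identity in $C^1$. Here $C$ does not depend on $\kappa$, which we may increase.

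By change of variables, this map then moves $\mathcal N(0,I)$ by $O(n^{-2})$ in total variation. So there is $g'\sim\mathcal N(0,I)$, independent of $A$, with $h=\Phi_{\bar A}(g')$ outside an event of probability $O(n^{-2})$. A procedure with seed $g'$ computes $\Phi_{\bar A}(g')$ with no queries. Theorem 3.4 and Borel–Cantelli finish the proof. □

## 5 Proof of Theorem 3.4

**Notation.** For a square matrix $Y$, let $\mathsf N_Y(t)$ count its singular values $s_i(Y)$ in $[0,t]$. Define its *deficit* at level $\eta$ by

$$\mathrm{Def}_\eta(Y)\overset{\rm def}=\sum_i\log_+\frac{\eta}{s_i(Y)}=\int_0^\eta\mathsf N_Y(t)\frac{dt}t.$$

*Overwhelming probability* means $1-O(n^{-a})$ for every $a$. Constants $C,c>0$ may change from line to line. By truncation and the standard norm bound [2, Chapter 5], for each $\varepsilon>0$,

$$\max_l\|A^l\|\le2+\varepsilon\quad\text{with overwhelming probability.}\tag{1}$$

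Let $P$ project onto the orthogonal complement of the $k$ queries. The *explored part* $A^{l\flat}=A^l-PA^lP$ is determined by the queries and their answers, and has rank at most $2k$. We compare $X$ with

$$X^\circ=\mathfrak p(A,A^\top,D,0),\qquad X^\flat=\mathfrak p(A^\flat,A^{\flat\top},D,B),\qquad X_0=\mathfrak p(0,0,D,0).$$

The following two propositions are proved in Appendices C and B, respectively.

**Proposition 5.1 (Uniform Hermitian estimates).** *Almost surely, the following hold uniformly over all tuples $D$ of real diagonal matrices of norm at most $\kappa$.*

(a) *For every word $w$, we have $\frac1n\operatorname{tr}w(A,A^\top,D)-\tau(w(\mathsf c,\mathsf c^*,\mathsf d))\to0$, where $\mathsf d$ has law $\pi_n$.*

(b) *For every $z\notin\mathbb R$ there are $C,c>0$ such that $\mathsf N_{X^\circ-z}(t)\le Cn(t+1/n)^c$ for all large $n$ and all $t\ge0$.*

**Proposition 5.2 (Deficit comparison).** *There is a constant $b$ such that, for each $z\in\mathbb C$, the following holds with probability $1-O(n^{-2})$. If all $D^i,B^i$ have norm at most $n^\kappa$, then*

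$$\mathrm{Def}_{n^{-b}}(X-z)\le b\,\mathrm{Def}_{1/n}(X^\flat-z).$$

The right side may be large for a given $z$, but it is small on average.

**Lemma 5.3.** *Almost surely, $\frac1n\mathrm{Def}_{1/n}(X^\flat-z)\to0$ in $L^1_{\rm loc}(\mathbb C\setminus\mathbb R)$.*

*Proof.* The matrix $E=X^\flat-X_0$ is a sum of three matrices. One has bounded norm and rank $o(n)$, one has polynomial norm and rank $o(n/\log n)$, and one has norm $o(1)$. Therefore $\sum_i\log(1+s_i(E))=o(n)$.

After a permutation, $X_0$ is a direct sum of bounded real triangular $q\times q$ matrices. So for some constant $K$, its resolvent is bounded locally uniformly on $\Omega=\hat{\mathbb C}\setminus[-K,K]$, uniformly in $n$. Hence $T(z)=I+(X_0-z)^{-1}E$ satisfies

$$\sum_i\log_+s_i(T(z))=o(n)\quad\text{locally uniformly on }\Omega.\tag{2}$$

Identify $\Omega$ conformally with the unit disc, sending $\infty$ to the center. The function $f_n=\frac1n\log|\det T|$ is subharmonic and vanishes at the center. Its integral over each smaller centered disc is thus nonnegative. Its positive part tends to zero by Eq. (2), so $f_n\to0$ in $L^1_{\rm loc}$.

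Using Eq. (2) again, $\frac1n\mathrm{Def}_1(T)\to0$ in $L^1_{\rm loc}$. Finally, $s_i(X^\flat-z)\ge s_i(T(z))/n$ for large $n$, locally uniformly in $z$. □

*Proof of Theorem 3.4.* Splitting the singular values of each $B^i$ at $n^{-1/\kappa}$ gives

$$X=X^\circ+E'+E'',\quad\operatorname{rank}E'=o(n/\log n),\quad\|E'\|\le n^C,\quad\|E''\|=O(n^{-1/\kappa}).\tag{3}$$

By Borel–Cantelli and Fubini, almost surely Proposition 5.2 holds eventually for almost every $z$. Fix an outcome for which this and all preceding almost sure statements hold. Any subsequence has a further subsequence on which $\pi_n$ converges to some $\pi$, and on which the convergence in Lemma 5.3 holds almost everywhere. We work along it, at a typical $z$.

By Proposition 5.1(a) and Eq. (3), the singular value distribution of $X-z$ converges to the law of $|\mathsf x-z|$. Eq. (3) also shows that the logarithm is uniformly integrable at infinity. Near zero, Propositions 5.1(b) and 5.2 give

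$$\begin{aligned}\frac1n\mathrm{Def}_\eta(X-z)&\le\int_{n^{-b}}^\eta\Big(C(t+n^{-1/\kappa})^c+o(1/\log n)\Big)\frac{dt}t+\frac bn\mathrm{Def}_{1/n}(X^\flat-z)\\&\le C\eta^c+o(1).\end{aligned}$$

Girko's lemma [9, Lemma 4.3] states that convergence of these singular value distributions and uniform integrability of the logarithm, for almost every $z$, imply convergence of $\mu_X$ to the measure with the limiting logarithmic potential. Thus $\mu_X\to\mathrm{Br}(\mathfrak p,\pi)$ along every subsequence on which $\pi_n\to\pi$.

It remains to check that $\mathrm{Br}(\mathfrak p,\cdot)$ is continuous on laws supported in the cube $[-\kappa,\kappa]^{|D|}$. Let $\pi^j\to\pi$. By what we just proved, we can choose increasing sizes $n_j$ and deterministic diagonals with two properties. First, $\pi_{n_j}$ is within $1/j$ of $\pi^j$. Second, with probability at least $1/2$, the measure $\mu_{X^\circ}$ is within $1/j$ of $\mathrm{Br}(\mathfrak p,\pi^j)$. Along these sizes, $\mu_{X^\circ}\to\mathrm{Br}(\mathfrak p,\pi)$ almost surely, which proves continuity. □

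## 6 Related Works

**Independent Matrices.** Tao and Vu [22] proved the circular law under a second moment assumption. Cook, Guionnet and Husson [11] proved Brown measure convergence for quadratic polynomials in Ginibre matrices. Han extended this to all degrees [17], and then to polynomials with adjoints for entries with bounded densities and $2+\varepsilon$ moments [18]. His proofs use least singular value bounds for tensor pencils. Our Theorem A.1 is an estimate of that type, and we give a self-contained proof in the form we need. Han and Song [19] treat variance profiles with a deterministic diagonal shift.

In these works the coefficients are deterministic. Theorem 3.4 allows coefficients computed adaptively from the weights, although it asks more of the entries than [18] does.

**Dependent Coefficients.** Bordenave, Caputo and Chafaï [8] proved the circular law for matrices normalized by their row sums, which corresponds to one fixed query. The Free Independence Principle [13, 23] allows general programs of fixed length, but concerns traces. We know of no earlier eigenvalue law under general adaptive dependence.

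**Techniques.** Regularization by a small *additive* Gaussian matrix is due to Śniady [20]; see also [14]. Conditioning on Gaussian matrix-vector products comes from Bolthausen [6] and Bayati and Montanari [5]. Appendix C uses the convex concentration method of Guionnet and Zeitouni [15]. Its integration by parts is related to regularity arguments in free probability [4].

## 7 Limitations

We do not cover weights with atoms, such as Rademacher weights, unless a polynomially small Gaussian perturbation is mixed in. We assume square weight matrices and bounded diagonals. The theorem gives no rate and says nothing about outliers, so by itself it does not decide the stability of a network.

## A Noise Repeated Along the Diagonal

Let $H=(G+G^\top)/\sqrt2$, where $G$ is $n\times n$ with iid $\mathcal N(0,1)$ entries. Write $\mathbf H=I_m\otimes H$. Transposes never include complex conjugation.

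**Theorem A.1.** *For every $m$ there is $C_m$ such that, for all $n$, all complex $mn\times mn$ matrices $\Gamma$, and all $N\ge\max(2,n,\|\Gamma\|)$,*

$$\Pr\big[s_{\min}(\Gamma-\mathbf H)\le N^{-C_m}\big]\le1/N.$$

### A.1 Rational Functions Vary Slowly

**Lemma A.2.** *Let $f$ be a nonzero ratio of complex polynomials of degree at most $d$ in $H$. Let $h$ be an entry of $H$ on or above the diagonal. Then $\Pr[|\partial_hf|>2d|f|/\rho]\le2d\rho$ for all $\rho>0$.*

*Proof.* Fix the other entries. Almost surely $f$ is a nonzero rational function of $h$ with at most $2d$ zeros and poles $\zeta$, and $|\partial_hf/f|\le\sum_\zeta|h-\zeta|^{-1}$. Each $\zeta$ is within $\rho$ of $h$ with probability at most $\rho$. □

**A Simple Scenario.** Take $m=1$ and $M=\Gamma-H$. Applying the lemma to all entries of $M^{-1}$ gives, with probability at least $1-1/N$,

$$\|M^{-1}\dot HM^{-1}\|\le N^C\|M^{-1}\|\,\|\dot H\|$$

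for all complex symmetric $\dot H$. Such a matrix of norm at most 3 can send any unit vector to any other. So we can make the left side at least $\|M^{-1}\|^2$, and then $\|M^{-1}\|\le3N^C$.

For $m>1$, the matrix $I_m\otimes\dot H$ lacks this freedom. We will show that the argument can fail only if $\Gamma$ has a hidden triangular or antisymmetric structure, and then handle both structures.

### A.2 Tame and Tiny Sequences

We argue by induction on $m$ and by contradiction. All objects, including $n$ and $N$, now belong to a sequence whose index we suppress. We pass to subsequences freely.

A sequence of matrices is *tame* if its norm is at most $N^C$ for some $C$. It is *tiny* if its norm is eventually at most $N^{-C}$ for every $C$. After passing to a subsequence, a scalar is either tiny or has a tame reciprocal.

Write $Y\approx Y'$ if $Y-Y'$ is tiny. Write $Y\equiv Y'$ if $Y-Y'$ is a tiny matrix plus a matrix of bounded rank. Both relations survive multiplication by tame matrices. For tame square matrices,

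$$Y'Y\equiv I\ \text{ implies }\ YY''\equiv I\ \text{ for some tame }Y''.\tag{4}$$

Indeed, the hypothesis forces all but boundedly many singular values of $Y$ to be at least $N^{-C}$.

Call a tame $\Gamma$ *bad* if $\Pr[s_{\min}(\Gamma-\mathbf H)\le\epsilon]\ge N^{-a}$ for some tiny $\epsilon$ and some constant $a$. Call it *good* if it has no bad subsequence. Equivalently, for every $a$ there is $C$ such that eventually $\|(\Gamma-\mathbf H)^{-1}\|\le N^C$ with probability at least $1-N^{-a}$. If Theorem A.1 fails, then a bad sequence exists.

Below, an $m\times m$ matrix $J$ also denotes $J\otimes I_n$, which commutes with $\mathbf H$. A *compression* always means a compression to $\mathbb C^m\otimes F^\perp$ for a real subspace $F\subseteq\mathbb R^n$.

**Lemma A.3.** *If $\Gamma$ is bad, $\Gamma'$ is tame and $\Gamma'\equiv\Gamma$, then some compression of $\Gamma'$ has a bad subsequence.*

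*Proof.* Choose $F$ of bounded dimension so that $\mathbb C^m\otimes F$ contains the range of the bounded-rank part of $\Gamma-\Gamma'$. The compressions of $\Gamma$ and $\Gamma'$ then differ by a tiny matrix. It suffices to show that $\Gamma$ is good whenever its compression is good or empty. We may assume $F\ne0$.

Let $P_F$ project onto $F$, and put $t=\operatorname{tr}(P_FH)/\dim F$. This is a Gaussian of variance $2/\dim F$, independent of $H-tP_F$. The compression of $H$ has the same form as $H$, in a smaller dimension.

The Schur complement of the compressed block in $\Gamma-\mathbf H$ equals $S-tI$, where $S$ has bounded size and is independent of $t$. Outside probability $N^{-a}$, the matrix $H$, the inverse of the compressed block, and $S$ all have norm at most $N^C$, and $t$ is at distance at least $N^{-C}$ from the spectrum of $S$. Cramer's rule bounds $(S-tI)^{-1}$. Block inversion then bounds $(\Gamma-\mathbf H)^{-1}$. □

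**Lemma A.4.** *Assume Theorem A.1 for all smaller $m$, and let $\Gamma$ be bad.*

(a) *Let $0<s<m$, and let $T$ be a tame $m\times m$ matrix with tame inverse. Then the lower left $(m-s)n\times sn$ block of $T^{-1}\Gamma T$ is not $\equiv0$.*

(b) *Let $J$ be a tame $m\times m$ matrix with $\|J\|\ge N^{-C}$ and $J\Gamma\equiv\Gamma^\top J$. Then $J$ has a tame inverse along a subsequence.*

*Proof.* (a) Conjugation by $T$ preserves badness. If the block were $\equiv0$, Lemma A.3 would give a bad sequence that is exactly block triangular. Its diagonal blocks are good by induction, so it is good, a contradiction.

(b) Otherwise, along a subsequence, $J\approx J'$, where $J'$ is singular and nonzero, and its nonzero singular values have tame reciprocals. Let $\iota$ be an isometry onto $\ker J'$. Then $J'\Gamma\iota\equiv\Gamma^\top J'\iota=0$. This contradicts (a) for a unitary $T$ whose first columns are $\iota$. □

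### A.3 Differentiating a Null Vector

**Lemma A.5.** *Assume Theorem A.1 for all smaller $m$, and let $\Gamma$ be bad. Along a subsequence, there are a realization of $H$, a tame scalar multiple $K$ of $(\Gamma-\mathbf H)^{-1}$, an index $j$, and a tame antisymmetric $m\times m$ matrix $J$ such that*

$$J\Gamma\equiv\Gamma^\top J,\qquad(JK)_{jj}\approx1.$$

*Proof.* Put $M=\Gamma-\mathbf H$. Its determinant is a nonzero polynomial in $H$, as one sees by taking $H$ to be a large multiple of $I$.

**Choosing the Realization.** Call a rational function of $H$ an *expression* if it is obtained from $1$ and the entries of $M^{-1}$ by at most $r_m$ arithmetic operations. The constant $r_m$ is chosen large enough to include the formulas below. There are $N^{O(1)}$ expressions, each of degree $O(n)$.

By badness, Lemma A.2, and a union bound, we can choose a tame $H$ at which $s_{\min}(M)$ is tiny and positive, and every expression $f$ satisfies $\|\nabla f\|\le N^C|f|$. At this point, *tame expressions have tame derivatives, and tiny expressions have tiny derivatives*. All indices selected below are frozen when we differentiate.

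Let $\gamma=(M^{-1})_{ij}$ be an entry of largest modulus, so that $1/\gamma$ is tiny. Put

$$K=M^{-1}/\gamma,\qquad u=Ke_j,\qquad v=K^\top e_i.$$

Their entries have modulus at most one, and $u_i=v_j=1$. Also $Mu=e_j/\gamma$ and $M^\top v=e_i/\gamma$.

A dot denotes the derivative in a complex symmetric direction $\dot H$, defined by linearity. We read relations between dotted quantities as relations between linear maps of $\dot H$. Differentiation gives

$$M\dot u\approx\dot{\mathbf H}u,\qquad M^\top\dot v\approx\dot{\mathbf H}v.\tag{5}$$

We also view $u,v$ as $m\times n$ matrices, so that $\dot{\mathbf H}u=u\dot H$.

**The Null Vector Has Full Rank.** Pass to a subsequence on which, for each size, the largest minor of $u$ is either tiny or has a tame reciprocal. Let $s\ge1$ be the largest size for which the latter holds. After permuting the coordinates of $\mathbb C^m$, this minor uses the first $s$ rows and a column set $\mathcal I$.

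Write $u=\binom{u'}{u''}$, where $u'$ has $s$ rows, and put $\Theta=u''_{\mathcal I}(u'_{\mathcal I})^{-1}$. Each entry of $u''-\Theta u'$ is zero or, up to sign, a minor of size $s+1$ divided by the chosen minor. These entries are tiny expressions, so

$$u''\approx\Theta u',\qquad\dot u''\approx\Theta\dot u'+\dot\Theta u'.\tag{6}$$

Let $R$ be the $n\times s$ matrix with $(u'_{\mathcal I})^{-1}$ in rows $\mathcal I$ and zeros elsewhere. It is tame and $u'R=I_s$. For $w\in\mathbb C^{s\times n}$, take the direction $\dot H=Rw+w^\top R^\top$. Then

$$u'\dot H=w+(u'w^\top)R^\top.$$

The maps $w\mapsto(u'w^\top)R^\top$ and $w\mapsto\dot\Theta u'$ have rank at most $m^2$. Let $Y$ be the tame linear map $w\mapsto\dot u'$, and put $T=\begin{pmatrix}I&0\\\Theta&I\end{pmatrix}$. Eqs. (5) and (6) give

$$T^{-1}MT\binom Y0\equiv\binom I0.$$

By the top row and Eq. (4), $Y$ has a tame right inverse modulo $\equiv$. If $s<m$, the bottom row then shows that the lower left block of $T^{-1}MT$ is $\equiv0$. That block is also the lower left block of $T^{-1}\Gamma T$, contradicting Lemma A.4(a). Hence $s=m$ and $u'=u$.

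**The Two Null Vectors Are Related.** Pair the first relation in Eq. (5) with $v$, using the bilinear pairing. Since $M^\top v$ is tiny, $\operatorname{tr}(v\dot Hu^\top)\approx0$ for all symmetric $\dot H$. As $n\times n$ matrices, therefore,

$$u^\top v+v^\top u\approx0.$$

Put $J=vR$. Multiplying on the left by $R^\top$ gives $v\approx-J^\top u$. Multiplying this on the right by $R$ gives $J\approx-J^\top$. Thus $v\approx Ju$.

The entries of $v-Ju$ are tiny expressions, so $\dot v\approx J\dot u+\dot Ju$. By Eq. (5),

$$M^\top(J\dot u+\dot Ju)\approx\dot{\mathbf H}Ju=J\dot{\mathbf H}u\approx JM\dot u.$$

The map $w\mapsto M^\top\dot Ju$ has rank at most $m^2$. Hence $(JM-M^\top J)Y\equiv0$. We cancel $Y$ using its right inverse. The terms containing $\mathbf H$ cancel too, and $J\Gamma\equiv\Gamma^\top J$ remains.

Finally, $(JK)_{jj}=(Ju)_j\approx v_j=1$. Replacing $J$ by its antisymmetric part changes it by a tiny amount. □

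### A.4 Proof of Theorem A.1

Let $\Gamma$ be bad, and take $J$ from Lemma A.5. The relation $(JK)_{jj}\approx1$ gives $\|J\|\ge N^{-C}$. For $m=1$ this already contradicts antisymmetry. In general, $J$ has a tame inverse by Lemma A.4(b).

The matrix $\Gamma_1=\frac12(\Gamma+J^{-1}\Gamma^\top J)$ satisfies $\Gamma_1\equiv\Gamma$, and $J\Gamma_1=\Gamma_1^\top J$ exactly. Compression preserves this identity. So Lemma A.3 gives a bad $\Gamma_2$ with $J\Gamma_2=\Gamma_2^\top J$.

Apply Lemma A.5 again, to $\Gamma_2$, obtaining $J_2$, $K_2$ and an index $j$. The matrix $W=J(\Gamma_2-\mathbf H)$ is antisymmetric. So is $JK_2$, because it is a scalar multiple of $JW^{-1}J$. In particular, $(JK_2)_{jj}=0$.

Let $\lambda$ be an eigenvalue of $J^{-1}J_2$, and put $J_3=J_2-\lambda J$. Then $J_3$ is tame and singular, and $J_3\Gamma_2\equiv\Gamma_2^\top J_3$. Moreover $(J_3K_2)_{jj}\approx1$, so $\|J_3\|\ge N^{-C}$. This contradicts Lemma A.4(b). □

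## B Proof of Proposition 5.2

### B.1 Linearization

Let $Z^1,\dots,Z^L$ be $n'\times n'$ matrices with $n'\le n$. Consider a $qn\times qn$ matrix

$$Y(Z)=Y_0+\sum C_0Z_1C_1\cdots Z_dC_d,\tag{7}$$

where the sum is finite, each $Z_i$ is some $Z^l$ or $Z^{l\top}$, and the $C_i$ are complex matrices of compatible sizes.

Let $m$ be the total number of $Z$-factors, and let $\mathbf Z$ be the block diagonal matrix that lists them. Collect the first coefficient of each monomial in a block row $U$, and the last in a block column $V$. Put the interior coefficients on the block superdiagonal of a matrix $\mathcal T$. Then

$$Y(Z)=Y_0+U\mathbf Z(I-\mathcal T\mathbf Z)^{-1}V.\tag{8}$$

If $Y_0$ is invertible, put $\Xi=\mathcal T-VY_0^{-1}U$. Whenever the inverses exist, Schur complementation gives

$$\det Y(Z)=\det Y_0\,\det\mathbf Z\,\det(\mathbf Z^{-1}-\Xi),\tag{9}$$

$$Y(Z)^{-1}=Y_0^{-1}-Y_0^{-1}U(\mathbf Z^{-1}-\Xi)^{-1}VY_0^{-1}.\tag{10}$$

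### B.2 Noise Inside a Polynomial

**Lemma B.1.** *Fix $m,q,L,a$. Suppose that the coefficients in Eq. (7) are deterministic and have norm at most $n^a$. Let $Z^l=Z_0^l+\sigma G^l$, where $Z_0^l$ is real and deterministic, $\|Z_0^l\|\le n^a$, $n^{-a}\le\sigma\le1$, and the $G^l$ are independent standard Gaussian matrices. Then for some $b=b(m,q,L,a)$, with probability $1-O(n^{-2})$ uniformly in these data,*

$$\mathrm{Def}_{n^{-b}}(Y(Z))\le b\,\mathrm{Def}_{1/n}(Y_0).$$

*Proof.* Call an event *likely* if it has probability $1-O(n^{-2})$. We may assume that $n'\ge1$ and that $\Delta=\mathrm{Def}_{1/n}(Y_0)$ is finite.

Suppose $Y_0$ has $r$ singular values below $n^{-2}$. Raise them to $n^{-2}$ to obtain $\tilde Y_0$. Then

$$r\log n\le\Delta,\qquad\log|\det\tilde Y_0/\det Y_0|\le\Delta.\tag{11}$$

Define $\tilde Y$ and $\tilde\Xi$ using $\tilde Y_0$ in place of $Y_0$. We have $\|\tilde\Xi\|\le n^C$ and $\operatorname{rank}(\Xi-\tilde\Xi)\le r$.

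**Moving the Inverses.** It is likely that all $Z^l$ and their inverses have norm at most $n^C$. For the inverses, condition on the antisymmetric part of $G^l$ and use Theorem A.1 with $m=1$.

Let $H$ be an independent $n'\times n'$ matrix as in Appendix A. It is likely that $\|H\|\le n^2$. For such an $H$ and for $\delta=n^{-C'}$, apply to each $Z^l$ the map

$$Z\mapsto(Z^{-1}-\delta H)^{-1}=Z(I-\delta HZ)^{-1}.$$

On $\{\|Z\|\le n^C\}$ this map is injective and moves points by at most $\delta n^{O(1)}$. Its Jacobian determinant is $\det(I-\delta HZ)^{-2n'}=1+O(\delta n^{O(1)})$. The Gaussian log-density has gradient $n^{O(1)}$ near that set. None of these exponents depends on $C'$.

So for large $C'$, the map changes the law of $(Z^l)_l$ by $O(n^{-2})$ in total variation. It suffices to prove the lemma for the moved matrices, at which we evaluate $Y$ and $\tilde Y$ from now on.

Because $H$ is symmetric, the move subtracts the *same* matrix $\delta H$ from every block of $\mathbf Z^{-1}$, whether transposed or not. The matrices in Eqs. (9) and (10) become

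$$\Lambda=\mathbf Z^{-1}-\Xi-\delta\mathbf H,\qquad\tilde\Lambda=\mathbf Z^{-1}-\tilde\Xi-\delta\mathbf H.$$

Condition on the original $Z$. By Theorem A.1 and Eq. (10), it is likely that $\|\tilde Y^{-1}\|\le n^C$. If $r=0$, we are done.

**Comparing Determinants.** Choose a nonzero deterministic $F\subseteq\mathbb R^{n'}$ with $\dim F\le2mr$ such that $\mathbb C^m\otimes F$ contains the range of $\Xi-\tilde\Xi$. Then $\Lambda$ and $\tilde\Lambda$ have the same compression to $\mathbb C^m\otimes F^\perp$. By Theorem A.1, it is likely that this compression has an inverse of norm at most $n^C$.

As in Lemma A.3, put $t=\operatorname{tr}(P_FH)/\dim F$. Taking Schur complements,

$$\frac{\det\Lambda}{\det\tilde\Lambda}=\frac{\det(S-\delta tI)}{\det(\tilde S-\delta tI)},$$

where $S,\tilde S$ have size at most $2m^2r$ and are independent of $t$.

It is likely that $\|\tilde S-\delta tI\|\le n^C$. The density of $t$ is at most $\sqrt n$, so it is also likely that $\delta t$ is at distance at least $\delta n^{-4}$ from every eigenvalue of $S$. This needs no bound on $\|S\|$. The ratio therefore has modulus at least $n^{-Cr}$. By Eqs. (9) and (11),

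$$\log|\det Y/\det\tilde Y|\ge-C\Delta.$$

**Back to Singular Values.** The matrix $T=Y\tilde Y^{-1}$ has norm at most $n^C$ and differs from $I$ by rank at most $r$. So at most $r$ of its singular values exceed one, and

$$\mathrm{Def}_1(T)\le Cr\log n-\log|\det T|\le C\Delta.$$

Since $s_i(Y)\ge n^{-C}s_i(T)$, the lemma follows. □

### B.3 Finding the Noise in the Weights

Let $\rho$ be the density of an entry $a$, and let $\bar a$ be its rounding. For a rounding interval $\mathcal I$,

$$\mathrm{Var}(\rho1_{\mathcal I})\le3\,\mathrm{Var}_{\mathcal I}(\rho)+2n^\kappa\int_{\mathcal I}\rho,$$

where $\mathrm{Var}$ denotes the total variation of a function. Also $\|f-f(\cdot-t)\|_1\le|t|\mathrm{Var}(f)$. Summing over intervals, the laws of $(\bar a,a)$ and $(\bar a,a+t)$ are within $3|t|n^\kappa$ in total variation.

Put $\sigma=n^{-\kappa-4}$ and $\hat A^l=A^l+\sigma G^l$, with independent standard Gaussian $G^l$. The laws of $(\bar A,A)$ and $(\bar A,\hat A)$ are then within $O(n^{-2})$. So we may give the procedure $\bar A$, answer its queries using $\hat A$, and define $X$ and $X^\flat$ using $\hat A$.

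Condition on $A$, the seed, and all answers. Let the columns of $Q$ be a measurably chosen orthonormal basis of the orthogonal complement of the queries. Conditionally, the matrices $Q^\top G^lQ$ are independent and standard Gaussian. This is the conditioning argument of [5, 6]: after a rotation determined by the past, each query reveals at most the first row and column of the unexplored block.

We now have

$$\hat A^l=\hat A^{l\flat}+QZ^lQ^\top,\qquad Z^l=Q^\top A^lQ+\sigma Q^\top G^lQ,$$

where $\hat A^\flat$, $Q$, $D$ and $B$ are conditionally deterministic. Substituting into $\mathfrak p$ writes $X-z$ in the form of Eq. (7), with $Y_0=X^\flat-z$ and with $m$ depending only on $\mathfrak p$. If all $D^i,B^i$ have norm at most $n^\kappa$, Eq. (1) gives polynomial bounds on all the data, outside an event of probability $O(n^{-2})$. Lemma B.1 completes the proof. □

## C Proof of Proposition 5.1

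### C.1 Concentration and Moments

**Lemma C.1.** *Consider at most $e^{Cn\log n}$ functions $\Phi$ of $A$. Suppose each is a difference of two convex functions that are $Cn^{-1/2}$-Lipschitz in the Frobenius norm. With overwhelming probability, all of them satisfy $|\Phi-\mathbb E\Phi|\le n^{-1/4}$.*

*Proof.* It suffices to treat convex $\Phi$. Condition on all entries having modulus at most $n^{-2/5}$. This event has overwhelming probability and preserves independence. Talagrand's convex concentration inequality bounds the conditional probability of a deviation $t$ from the conditional median by $4\exp(-ct^2n^{9/5})$. This bound, and Cauchy–Schwarz on the discarded event, put that median within $O(n^{-9/10})$ of $\mathbb E\Phi$. A union bound at $t=n^{-1/4}/4$ finishes the proof. □

*Proof of Proposition 5.1(a).* Let $\Phi=\frac1n\operatorname{tr}w(A,A^\top,D)$ with $D$ deterministic. The classical moment method gives $\mathbb E\Phi=\tau(w(\mathsf c,\mathsf c^*,\mathsf d))+o(1)$, uniformly over bounded $D$, because only doubled trees contribute; compare [12].

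On the convex set $\{\max_l\|A^l\|\le3\}$, the gradient of $\Phi$ is $O(n^{-1/2})$ and its Hessian is $O(1/n)$. Put $\Psi=\frac Cn\sum_l\|A^l\|_F^2$. Then $\Phi+\Psi$ and $\Psi$ are convex and $O(n^{-1/2})$-Lipschitz there. Extend them to the whole space with the same properties. By Eq. (1), this changes $\mathbb E\Phi$ by $o(1)$. Now apply Lemma C.1 to a $1/n$-net of the diagonals. □

### C.2 Counting Small Singular Values

Let $\mathbf A$ be block diagonal with $m$ blocks, each equal to some $A^l$ or $A^{l\top}$. We call that choice the *type* of the block.

**Lemma C.2.** *For all $m,R$ there are $C,c>0$ such that the following holds with overwhelming probability. For every complex $mn\times mn$ matrix $\Xi$ whose $n\times n$ blocks are diagonal, with $\|\Xi\|\le R$, and for every $t\ge0$,*

$$\mathsf N_{I-\Xi\mathbf A}(t)\le Cn(t+1/n)^c.$$

*Proof.* We induct on $m$, the case $m=0$ being empty. First fix a deterministic $\Xi$ and $\eta\in[n^{-1/8},1/2]$. Put $\Lambda=I-\Xi\mathbf A$. Let $\mathsf P$ and $\mathsf Q$ project onto its right and left singular vectors with singular values at most $\eta$, and let $\delta n$ be their common rank.

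**Integration by Parts.** Let $\mathbb L=\begin{pmatrix}0&\Lambda\\\Lambda^*&0\end{pmatrix}$. For each weight entry $a$, put $g_a=\operatorname{tr}[\arctan(\mathbb L/\eta)\,\partial_a\mathbb L]$. The matrix $\partial_a\mathbb L$ is deterministic, with bounded norm and rank.

Divided differences of $\arctan(\cdot/\eta)$ are nonnegative everywhere, and are at least $1/(2\eta)$ on $[-\eta,\eta]$. Hence

$$\partial_ag_a\ge\eta^{-1}\|\mathsf Q(\partial_a\Lambda)\mathsf P\|_F^2.$$

The formula $\arctan(s/\eta)=\int_\eta^\infty\operatorname{Re}(s-\mathrm iy)^{-1}dy$ gives $|\partial_a^2g_a|\le C\eta^{-2}$. Taylor expansion in $a$ then yields

$$\mathbb E\,ag_a=\tfrac1n\mathbb E\,\partial_ag_a+O(n^{-3/2}\eta^{-2}).$$

On the other hand, $\sum_aag_a=\operatorname{tr}[\arctan(\mathbb L/\eta)(\mathbb L-\mathbb L|_{A=0})]$ has expectation $O(n)$. Summing over entries,

$$\mathbb E\sum_a\|\mathsf Q(\partial_a\Lambda)\mathsf P\|_F^2\le C\eta n^2.\tag{12}$$

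**Partial Traces.** Put $\mathsf R=\Xi^*\mathsf Q\Xi$. Write $\mathsf P_{\alpha\beta}$ and $\mathsf R_{\alpha\beta}$ for the $m\times m$ blocks indexed by $\alpha,\beta\in[n]$. For a type $\omega$, let $\mathsf p_\omega$ and $\mathsf r_\omega$ be the principal submatrices of $\frac1n\sum_\alpha\mathsf P_{\alpha\alpha}$ and $\frac1n\sum_\alpha\mathsf R_{\alpha\alpha}$ on the coordinates of type $\omega$. They are positive semidefinite.

For $a=A^l_{\alpha\beta}$ we have $\partial_a\mathbf A=E\otimes e_\alpha e_\beta^\top+E'\otimes e_\beta e_\alpha^\top$, where $E,E'$ project onto the types $A^l$ and $A^{l\top}$. Expand the squares in Eq. (12). The cross terms sum to $O(\|\mathsf R\|_F\|\mathsf P\|_F)=O(n)$. The other terms sum to $n^2\xi$, where

$$\xi=\sum_\omega\operatorname{tr}(\mathsf r_\omega\mathsf p_\omega).$$

Thus $0\le\xi\le C$ and $\mathbb E\xi\le C\eta$.

**Removing One Block.** Work on the event where $\|\mathbf A\|\le3$ and the induction hypothesis holds for every choice of $m-1$ types. Assume $\delta>0$.

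A unit vector $v$ in the range of $\mathsf Q$ satisfies $\|v-\mathbf A^\top\Xi^*v\|\le1/2$, so $\|\Xi^*v\|\ge1/6$. Hence $\operatorname{tr}\mathsf r_\omega\ge c\delta$ for some type $\omega$. There is then a unit vector $e\in\mathbb C^m$, supported on that type, with $e^*\mathsf p_\omega e\le C\xi/\delta$.

The projection $\Pi=I-ee^*\otimes I_n$ commutes with $\mathbf A$, and $\|(I-\Pi)\mathsf P\|_F^2\le Cn\xi/\delta$. So the range of $\mathsf P$ has a subspace of dimension at least $\delta n/2$ on which

$$\|(I-\Pi)u\|\le\theta\|u\|,\qquad\theta=C\sqrt\xi/\delta.$$

If $\theta\le1/2$, then $\Pi$ is injective on this subspace and $\|\Pi\Lambda\Pi u\|\le C(\eta+\theta)\|\Pi u\|$ there. After a unitary change of coordinates within type $\omega$, the matrix $\Pi\Lambda\Pi$ on the range of $\Pi$ has the form in the lemma, with $m-1$ blocks. The induction hypothesis is uniform in $\Xi$, so it applies although $e$ is random. It gives

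$$\delta\le C(\eta+\theta+1/n)^c.$$

This is also true when $\theta>1/2$, since $\delta\le m$. Now either $\delta\le\xi^{1/4}$ or $\theta\le C\xi^{1/4}$. In both cases $\delta\le C(\eta+\xi)^{c'}$ for some $c'\in(0,1)$. Jensen's inequality gives $\mathbb E\delta\le C\eta^{c'}$.

**Uniformity.** Consider

$$\Phi=\frac1n\sum_i(\eta-s_i(\Lambda))_+=\frac1n\sum_i\max(s_i(\Lambda),\eta)-\frac1n\sum_is_i(\Lambda).$$

Both sums on the right are convex and $O(n^{-1/2})$-Lipschitz in $A$, and $\mathbb E\Phi\le\eta\,\mathbb E\delta$. Apply Lemma C.1 to a $1/n$-net in $(\Xi,\eta)$. With overwhelming probability, for all $\Xi$ and all $\eta\in[n^{-1/8},1/2]$,

$$\tfrac1n\mathsf N_\Lambda(\eta/2)\le2\Phi/\eta\le C\eta^{c'}+Cn^{-1/8}.$$

Monotonicity in $t$, and the trivial bound $\mathsf N_\Lambda\le mn$, cover the remaining values of $t$. □

*Proof of Proposition 5.1(b).* Write $X^\circ-z$ as in Eq. (8), with $Z=A$ and $Y_0=X_0-z$. For $z\notin\mathbb R$, the matrices $Y_0^{-1},U,V,\mathcal T,\Xi$ are bounded, and their blocks are diagonal.

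Suppose $\|(X^\circ-z)y\|\le t\|y\|$, and put $u=(I-\mathcal T\mathbf A)^{-1}Vy$. Then

$$(X^\circ-z)y=Y_0y+U\mathbf Au,\qquad(I-\Xi\mathbf A)u=VY_0^{-1}(X^\circ-z)y.$$

For small $t$ and $\|\mathbf A\|\le3$, the first identity gives $\|y\|\le C\|u\|$. The second then gives $\mathsf N_{X^\circ-z}(t)\le\mathsf N_{I-\Xi\mathbf A}(Ct)$. Apply Lemma C.2 and Borel–Cantelli for each integer $R$. □

## D Proof of Proposition 3.5

Querying the first $\lceil\varepsilon n\rceil$ coordinate vectors reveals the nonzero corner of $DAD$. After rescaling that corner, we may assume that $\varepsilon=1$ and that $A$ is known exactly. We will move almost all eigenvalues in the annulus $\{1/2<|z|<3/4\}$ to zero. The circular law gives this annulus mass $5/16$.

**Grouping Eigenvalues.** Let $s=\lceil\log^2n\rceil$. Cut the annulus into $s^2$ rings of equal width, and cut these along the rays at multiples of $\pi/s^2$. The cells have diameter $O(s^{-2})$. Rotation by $2\pi/s$ splits them into orbits of size $s$, none of which is its own complex conjugate.

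With probability tending to one, two facts hold. By the local circular law [10], every cell contains $(1+o(1))\,n\cdot\mathrm{area}/\pi$ eigenvalues. By [3], $A$ has an eigenvector matrix with condition number at most $n^C$.

So we can put all but $o(n)$ eigenvalues of the annulus into disjoint groups, each containing one eigenvalue from every cell of an orbit. We choose the groups in conjugate pairs.

**Moving One Group.** We use rank-one pole placement. A group $\lambda_1,\dots,\lambda_s$ lies within $O(s^{-2})$ of a regular polygon of some radius $r$. Put $p(z)=\prod_j(z-\lambda_j)$. Then $|p'(\lambda_j)|=(1+o(1))sr^{s-1}$ and $|\lambda_j|^s=(1+o(1))r^s$.

Set $y_j=-\lambda_j^s/p'(\lambda_j)$, which is $O(1/s)$. Partial fractions give

$$\det\big(z-\mathrm{diag}(\lambda)-\mathbf1y^\top\big)=p(z)\Big(1-\sum_j\frac{y_j}{z-\lambda_j}\Big)=z^s.$$

Thus a rank-one update of bounded norm sends the whole group to zero.

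Let $B$ be the sum of these updates, written in an eigenbasis of $A$ that is closed under conjugation. Then $B$ is real, has rank at most $n/s=o(n/\log n)$, and has norm $n^{O(1)}$. Set $B=0$ if either of the two facts fails. Condition 2 of Setup 3.3 holds for a large enough $\kappa$. With probability tending to one, $A+B$ has only $o(n)$ eigenvalues in the annulus. □
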